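\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Ann}{Ann}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ket}[1]{|#1\rangle}
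\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}

\begin{document}

\title{\bf Exactness of the Sum-of-Hermitian-Squares hierarchy requires linear
level for generic Hamiltonians with connected local interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sum-of-Hermitian-Squares hierarchy for the Pauli algebra reaches the ground
state energy of every $n$-qubit Hamiltonian at level $n$. For classical spin
systems, a sparse interaction graph or weak couplings can make a constant level
exact. We show that, generically, this has no quantum counterpart. For every
$d\ge2$ there is $c_d>0$ such that, for large $n$ and every connected hypergraph
of $d$-local interactions, the hierarchy is inexact up to level $c_dn$ for all
Hamiltonians on that hypergraph outside a proper algebraic subset. This includes
nearest-neighbour chains, and it remains true when ground state optimality
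constraints are added. In the other direction, we construct open sets of chain
Hamiltonians on which level $\lfloor n/3\rfloor+8$ is exact and, for a large
constant $d$, open sets of $d$-local Hamiltonians on which level $0.19n$ is
exact. The lower bound comes from determining all low-weight operators that
annihilate a generic eigenvector.
\end{abstract}

\section{Introduction}

Let $H$ be a Hamiltonian on $n$ qubits with smallest eigenvalue $H_{\min}$. A
standard way to certify a lower bound $\lambda$ on $H_{\min}$ is to write
$H-\lambda\Id$ as a \emph{sum of Hermitian squares} (SOHS) \cite{HM,PNA}. Let
$\Pc_{n,\le r}$ be the set of Pauli strings of weight at most $r$. The best bound
available at level $r$ of the SOHS hierarchy is
\begin{equation}\label{eq:sohs}
H_r=\sup\Big\{\lambda\in\mathbb R:\ H-\lambda\Id=\sum_iA_i^\dagger A_i,\quad
A_i\in\Span(\Pc_{n,\le r})\Big\}.
\end{equation}
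This is a semidefinite program, and $H_r\le H_{r+1}\le H_n=H_{\min}$ for $r<n$. We
say that level $r$ is \emph{exact} for $H$ if $H_r=H_{\min}$.

Almasi, Bug\'ar, Rouz\'e and Brown \cite{ABRB} and, independently, Klep,
Leijenhorst and Magron \cite{KLM} bounded the relative error of \eqref{eq:sohs}
for $d$-local Hamiltonians in terms of the smallest roots of Krawtchouk
polynomials. Their estimates do not depend on the interaction graph. In their
conclusion, the authors of \cite{ABRB} ask at which level the hierarchy becomes
exact, and whether structure such as sparsity can be exploited.

The commutative case suggests that structure should help a great deal. A diagonal
Hamiltonian whose interaction graph has treewidth $k$ is solved exactly at level
$k+1$ \cite{WJ}, so level $2$ suffices for every classical chain. Weak coupling
has a similar effect. If $H$ is a sufficiently small diagonal $d$-local
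perturbation of $-\sum_iZ_i$, then $H-H_{\min}\Id$ is a sum of nonnegative
functions of $d$ bits each, and level $d$ is exact.

The known lower bounds concern particular hard families. Classical instances that
need linear level were found in \cite{Gri,Lau,Sch}. Kocurek and Nirkhe \cite{KN}
obtain constant integrality gaps at linear level for Hamiltonians derived from
quantum codes, and also prove integrality gaps for random Pauli $k$-XOR
Hamiltonians with $k\ge3$. These results do not address chains or weakly coupled
systems. For the latter, Hastings \cite{Has} has studied how many orders of
perturbation theory a low level reproduces.

\subsection{Results}

We show that neither sparsity nor weak coupling makes a sublinear level exact,
except on a set of measure zero, as long as the interactions are connected.

An \emph{interaction hypergraph} $\Gc$ on $[n]$ is a family of subsets of $[n]$,
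called edges, that contains all singletons and is closed under taking subsets. It
is \emph{$d$-local} if its edges have at most $d$ elements, and \emph{connected}
if its two-element edges form a connected graph on $[n]$. Let $\Lc(\Gc)$ be the
complex span of the Pauli strings whose support is an edge, and let
$\Lc^{\mathrm{sa}}(\Gc)$ be the real space of its Hermitian elements. A statement
holds for \emph{generic} $H\in\Lc^{\mathrm{sa}}(\Gc)$ if it holds outside the zero
set of a nonzero polynomial. It then holds with probability one for any
distribution of the couplings that has a density.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there are $c_d>0$ and $n_d$ with the following property. Let
$n\ge n_d$, let $\Gc$ be a connected $d$-local interaction hypergraph on $[n]$,
and let $r\le c_dn$. Then generic $H\in\Lc^{\mathrm{sa}}(\Gc)$ satisfies
\[
H_r<H_{\min}.
\]
More precisely, for every real $\lambda$ sufficiently close to $H_{\min}$ there
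is a Hermitian linear functional $L$ on the $n$-qubit operators with $L(\Id)=1$
and
\begin{equation}\label{eq:pseudo}
L(A^\dagger A)\ge0,\qquad L(A^\dagger[H,A])\ge0,\qquad L(BH)=L(HB)=\lambda L(B)
\end{equation}
for all $A\in\Span(\Pc_{n,\le r})$ and $B\in\Span(\Pc_{n,\le 2r})$.
\end{theorem}

Since level $n$ is always exact, the first exact level of a generic Hamiltonian
is $\Theta_d(n)$ on \emph{every} connected $d$-local hypergraph. The conditions
\eqref{eq:pseudo} include the ground state optimality constraints $L([H,B])=0$
and $L(A^\dagger[H,A])\ge0$ used in \cite{AKGVN,FFS}, so adding these does not
restore exactness. The theorem gives no lower bound on the size of
$H_{\min}-H_r$, and our constant $c_d$ is very small.

The reason behind Theorem~\ref{thm:main} is a shortage of operators that
annihilate the ground state. Every annihilator of a simple eigenvector is a left
multiple of $H-E\Id$, where $E$ is the eigenvalue, but the multiplier may have
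weight $n$. Generically, low-weight annihilators have low-weight multipliers.

\begin{theorem}\label{thm:ann}
Let $d,n,\Gc$ be as in Theorem~\ref{thm:main}. For generic
$H\in\Lc^{\mathrm{sa}}(\Gc)$, every eigenvalue $E$ is simple, and every operator
of weight at most $c_dn$ that annihilates its eigenvector equals $C(H-E\Id)$ for
some $C$ of weight at most $10^{-4}n$.
\end{theorem}

The closest earlier result we know of is due to Qi and Ranard \cite{QR}. They
consider annihilators within the space of local Hamiltonians itself, show that
one example with a unique annihilator implies generic uniqueness, and find
examples numerically on up to $12$ qubits. We use the same passage from one
example to the generic case, but we must control all operators up to linear
weight. Theorem~\ref{thm:ann} is also reminiscent of the principal maximal left
ideals of Weyl algebras found by Stafford \cite{Sta} and by Bernstein and Lunts
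\cite{BL}. Our proof does not use their methods.

Our last result limits the possible values of $c_d$. Let $\tau\approx0.1893$ be
the solution in $(0,3/4)$ of $h_2(\tau)+\tau\log_23=1$, where $h_2$ is the binary
entropy. Thus $|\Pc_{n,\le r}|$ reaches $2^n$ at $r\approx\tau n$.

\begin{theorem}\label{thm:open}
\begin{enumerate}
\item For nearest-neighbour chains of $n$ qubits, level $\lfloor n/3\rfloor+8$ is
exact on a nonempty open set of Hamiltonians.
\item For every $t>\tau$ there is $d$ such that, for all large $n$, level
$\lfloor tn\rfloor$ is exact on a nonempty open set of Hamiltonians in
$\Span(\Pc_{n,\le d})$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the proof technique}

If $H-H_{\min}\Id=\sum_iA_i^\dagger A_i$, then every $A_i$ annihilates the ground
state. Dually, the annihilators form the kernel of the ground state's moment
matrix. When this kernel contains only low-weight multiples of $H-H_{\min}\Id$,
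we can deform it into the multiples of $H-\lambda\Id$ while keeping the matrix
positive semidefinite. This reduces Theorem~\ref{thm:main} to a precise form of
Theorem~\ref{thm:ann}.

That statement is algebraic, and the singular elements of $\Lc(\Gc)$ form an
irreducible hypersurface. It is therefore enough to find one singular operator,
not necessarily Hermitian, whose kernel vector has only the obvious annihilators.
We build it one qubit at a time. If $G\psi=0$, we attach a new qubit to a qubit
$o$ and pass to
\begin{equation}\label{eq:attach}
\widetilde G=\begin{pmatrix}G&0\\ \sigma_o^+&G+\omega\end{pmatrix},\qquad
\widetilde\psi=\begin{pmatrix}\psi\\-(G+\omega)^{-1}\sigma_o^+\psi\end{pmatrix}.
\end{equation}
The parameter $\omega$ moves the second component and leaves the first fixed.

In Section~\ref{sec:construction} we analyse the second component near a
triangular operator whose diagonal is an integer linear form $\ell$ on the cube.
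As $-\omega$ approaches an eigenvalue $W$, this component degenerates to a vector
supported on the solutions of the subset sum equation $\ell(x)=W$. For suitable
$\ell$, these solutions are far apart, and yet they satisfy no low-degree
equations other than the multiples of $\ell-W$. These two facts determine the
annihilators. In Section~\ref{sec:proof} we show that repeating
\eqref{eq:attach} raises, step by step, the degree up to which the annihilators
are known. Appendix~\ref{app:subset} constructs $\ell$, and
Appendix~\ref{app:open} proves Theorem~\ref{thm:open}.

\section{Preliminaries}

\subsection{Notations}

We write $\ii$ for the imaginary unit and often omit $\Id$ from scalar operators.
On qubit $i$, the Pauli operators are $X_i,Y_i,Z_i$, and
$\sigma_i^+=\ketbra10$, $\sigma_i^-=\ketbra01$, $x_i=\ketbra11$. Diagonal
operators are identified with functions of $x\in\{0,1\}^n$. For $e\subseteq[n]$
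we put $Z_e=\prod_{i\in e}Z_i$, and similarly $X_e$ and $x_e$.

For $I\subseteq[n]$, let $\deg_IA$ be the largest number of qubits of $I$ on
which a Pauli string occurring in $A$ acts nontrivially. The weight is
$\wt A=\deg_{[n]}A$. When $I$ is fixed we write
\[
\Fc_k=\{A:\deg_IA\le k\},\qquad \Ann_k(\psi)=\{A\in\Fc_k:A\psi=0\},
\]
with $\Fc_k=\{0\}$ for $k<0$. Then $\Fc_j\Fc_k\subseteq\Fc_{j+k}$, and
conjugation by a tensor product of invertible one-qubit operators preserves
$\deg_I$. For chains and for all-to-all interactions, the reader may take
$I=[n]$ in $\Fc_k$. Other choices are needed for graphs such as stars.

We repeatedly use that the dimension of the kernel of a matrix cannot increase
under a small perturbation, and refer to this as \emph{semicontinuity}.

\subsection{Singular local operators}

Let $\Dc(\Gc)=\{G\in\Lc(\Gc):\det G=0\}$. Let $\Dc^\circ(\Gc)$ be its Zariski
open subset on which the kernel is spanned by a single vector $\psi_G$. This
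subset contains $\sum_ix_i$.

\begin{lemma}\label{lem:irred}
The determinant is an irreducible polynomial on $\Lc(\Gc)$. Consequently, if a
matrix with fewer than $2^n$ columns depends linearly on $G$, then its maximal
rank over $\Lc(\Gc)$ is attained on a nonempty Zariski open subset of $\Dc(\Gc)$.
\end{lemma}

\begin{proof}
Let $f$ be a nonconstant factor of the determinant. It is homogeneous. On
diagonal elements $D\in\Lc(\Gc)$, the determinant is the product of the linear
forms $D\mapsto D(x)$. These are pairwise nonproportional because
$\Id,Z_1,\dots,Z_n\in\Lc(\Gc)$. So $f(D)$ is a nonzero multiple of
$\prod_{x\in S}D(x)$ for a set $S$ with $|S|=\deg f$.

On the subspace of elements $D+gX_i$, the determinant is the product of the
quadratics $D(x)D(x')-g^2$ over the pairs $\{x,x'\}$ that differ exactly in bit
$i$. These quadratics have rank three and are irreducible, so $f$ restricts to a
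product of some of them. Hence $S$ is invariant under every bit flip, and
$\deg f=2^n$.

For the second claim, a nonzero minor of maximal size has degree less than $2^n$.
It is not divisible by the determinant, so it does not vanish on all of
$\Dc(\Gc)$.
\end{proof}

In particular, nonempty Zariski open subsets of $\Dc(\Gc)$ intersect, and they
are dense in $\Dc(\Gc)$ in the Euclidean topology.

Fix $I$ and $\delta\ge1$ with $\Lc(\Gc)\subseteq\Fc_\delta$. Every
$G\in\Dc^\circ(\Gc)$ satisfies $\Fc_{r-\delta}G\subseteq\Ann_r(\psi_G)$. We call
$G$ \emph{$r$-rigid} if equality holds.

\begin{lemma}\label{lem:spread}
Suppose that $\dim\Fc_r<2^n$ and that some element of $\Dc^\circ(\Gc)$ is
$r$-rigid. Then, for all $G$ in a nonempty Zariski open subset of
$\Dc^\circ(\Gc)$, the map $C\mapsto CG$ is a bijection from $\Fc_{r-\delta}$ to
$\Ann_r(\psi_G)$.
\end{lemma}

\begin{proof}
The space $\Ann_r(\psi_G)$ is the kernel of $A\mapsto A\operatorname{adj}(G)$ on
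$\Fc_r$. Thus $\dim\Ann_r(\psi_G)\le\dim\Fc_{r-\delta}$ defines a Zariski open
set, which is nonempty by assumption. The map $C\mapsto CG$ is injective for
$G=\Id$, hence on a nonempty Zariski open subset of $\Dc(\Gc)$ by
Lemma~\ref{lem:irred}. Take the intersection of the two sets.
\end{proof}

\subsection{Degrees of products}

Degrees in the Pauli algebra are not additive in general. The following
sufficient condition is an instance of the classical commutator argument for the
injectivity of raising operators \cite{Pro}.

\begin{lemma}\label{lem:degree}
Let $\Mc$ be a nonempty family of pairwise disjoint $\delta$-element subsets of
$I$. Let $G\in\sum_{e\in\Mc}c_eZ_e+\Fc_{\delta-1}$ with all $c_e\ne0$. If $A\neq0$
and $\deg_IA<|\Mc|/2$, then $\deg_I(AG)=\deg_IA+\delta$.
\end{lemma}

\begin{proof}
Let $A'$ be the part of $A$ of top degree $k$. For a Pauli string $P$, put
$U_eP=PZ_e$ if $P$ is trivial on $e$, and $U_eP=0$ otherwise. The part of $AG$ of
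degree $k+\delta$ is $UA'$, where $U=\sum_ec_eU_e$. To prove that $U$ is
injective in degree $k$, we may rescale the basis of Pauli strings and assume
that all $c_e=1$.

Declare this basis orthonormal. Then $U_e$ commutes with $U_f^\dagger$ for
$e\ne f$. The commutator $[U_e^\dagger,U_e]$ is diagonal, with entry $1$ on
strings trivial on $e$ and entry $0$ or $-1$ on the others. A string of degree
$k$ is nontrivial on at most $k$ members of $\Mc$. Therefore
\[
\|UA'\|^2\ge\langle A',[U^\dagger,U]A'\rangle\ge(|\Mc|-2k)\|A'\|^2>0.\qedhere
\]
\end{proof}

\section{Construction of the resolvent vector}\label{sec:construction}

In this section we work on $m$ qubits and set
\[
R=\lfloor10^{-4}m\rfloor,\qquad
V=|\Pc_{m,\le R}|=\sum_{j\le R}3^j\binom mj\le2^{0.002m},\qquad
\Lambda=2d\,(6d)^{2d}.
\]
Our goal is the following description of the second component in
\eqref{eq:attach}.

\begin{prop}\label{prop:resolvent}
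Let $m$ be sufficiently large, let $\Gc$ be a connected $d$-local interaction
hypergraph on $[m]$, and let $o\in[m]$. Let $I\subseteq[m]$ and $\delta\ge1$
satisfy $\Lc(\Gc)\subseteq\Fc_\delta$. Let $r\ge0$ and $\rho\ge r+1+m-|I|$ be
integers. Assume that $\Lambda\rho\le R$ and that $I$ contains a family $\Mc$ of
more than $2\Lambda\rho$ pairwise disjoint $\delta$-element edges.

Then, for every $G$ in some nonempty Euclidean open subset of $\Dc^\circ(\Gc)$,
there is $\omega\in\C$ such that $G+\omega$ is invertible and
\begin{equation}\label{eq:resolvent}
\{A\in\Fc_k:\ A(G+\omega)^{-1}\sigma_o^+\psi_G\in\Fc_r\psi_G\}
=\Fc_{k-\delta}(G+\omega)\qquad\text{for all }k\le r.
\end{equation}
\end{prop}

The dimension of $\Fc_r\psi_G$ can drop when $G$ is specialized. We therefore
prove a statement that allows an arbitrary subspace in its place. Let $\Vc$ be a
space of operators. We say that a pair $(G,v)$ of an operator and a vector is
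\emph{$(\Vc,b,\kappa)$-separated} if, for every subspace $K\subseteq\C^{2^m}$ of
dimension at most $\kappa$, there is $\omega$ such that $G+\omega$ is invertible
and
\begin{equation}\label{eq:separated}
\dim\{A\in\Vc:\ A(G+\omega)^{-1}v\in K\}\le b.
\end{equation}
The left side is the nullity of a matrix that is continuous in $(G,v,K)$ and
rational in $\omega$. Hence, for fixed $K$, if one $\omega$ works then all but
finitely many do. Moreover, by semicontinuity and the compactness of
Grassmannians, the $(\Vc,b,\kappa)$-separated pairs form an open set.

The diagonal of our operator is supplied by the next lemma, which is proved in
Appendix~\ref{app:subset}.

\begin{lemma}\label{lem:subset}
For all sufficiently large $m$ there are distinct positive integers
$w_1,\dots,w_m$ and a set $\Wc$ of more than $2V^2$ positive integers such that
$\ell(x)=\sum_iw_ix_i$ has the following properties on $\{0,1\}^m$.
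\begin{enumerate}
\item Distinct points at Hamming distance at most $2R$ have different values of
$\ell$.
\item For $W\in\Wc$, every function of degree at most $R$ that vanishes on
$\{\ell=W\}$ equals $(\ell-W)g$ for some $g$ of degree less than $R$.
\end{enumerate}
\end{lemma}

\subsection{A triangular operator}

Assume the hypotheses of Proposition~\ref{prop:resolvent}. Choose a spanning tree
of two-element edges of $\Gc$, rooted at $o$. Lemma~\ref{lem:subset} is invariant
under permuting coordinates, so we may assume that $w_p<w_c$ whenever $c$ is a
child of $p$, which we write as $p\to c$. Define
\[
N=\sum_{p\to c}\sigma_c^+(x_p+\sigma_p^-),\qquad
G_\epsilon=\ell+N+\epsilon\sum_{e\in\Mc}x_e\in\Lc(\Gc),\qquad
v=\sigma_o^+\ket{0^m}.
\]
Regard a bit equal to $1$ as a particle. The operator $N$ copies or moves a
particle from a vertex to an empty child. Its entries are $0$ or $1$, and each
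transition strictly increases $\ell$.

Every nonzero configuration can be reached from $v$ by such transitions. Indeed,
list its occupied vertices by decreasing depth. For each of them except the last,
copy the particle at the root and move the copy down to that vertex. Use the root
particle itself for the last one.

We next choose a space of operators for which multiplication by $G_\epsilon$
costs no more degree than multiplication by $\ell$. Colour each vertex by the
parity of its depth together with its position in the member of $\Mc$ containing
it, using position $1$ if there is no such member. This gives classes
$I_1,\dots,I_{2d}$, some possibly empty. Each tree edge and each member of $\Mc$
meets each class at most once.

The intervals $(s,6ds]$ with $s=\rho(6d)^j$, $0\le j\le2d$, are disjoint, so one
of them contains no class size. Fix that $s$. Every class is then either
\emph{small}, of size at most $s$, or \emph{large}, of size more than $6ds$. Put
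\[
\Vc=\{A:\deg_{I_j}A\le s\text{ for all }j\},\qquad
\Uc=\{A:\deg_{I_j}A\le s-1\text{ for all large }I_j\}.
\]
Elements of $\Vc$ have weight at most $2ds\le\Lambda\rho\le R$, and elements of
$\Fc_r$ have weight at most $\rho\le s$. Thus
\begin{equation}\label{eq:spaces}
\dim\Vc\le V,\qquad\Fc_r\subseteq\Vc,\qquad\Uc\subseteq\Vc,\qquad
\Uc(G_\epsilon+\omega)\subseteq\Vc.
\end{equation}

\begin{lemma}\label{lem:triangular}
The pair $(G_0,v)$ is $(\Vc,\dim\Uc,2V)$-separated.
\end{lemma}

\begin{proof}
Let $\dim K\le2V$. For $t>0$ let
$t^\ell=\bigotimes_i\operatorname{diag}(1,t^{w_i})$. Along some sequence $t\to0$,
the subspaces $t^\ell K$ converge to a subspace $K'$. Choose a set
$\Omega\subseteq\{0,1\}^m$ of at most $2V$ coordinates such that no nonzero
vector in $K'$ vanishes on $\Omega$. At most $2V^2$ points lie within distance
$R$ of $\Omega$. So there is $W\in\Wc$ such that $\{\ell=W\}$ contains none of
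them.

Expanding in powers of $N$, the coordinate of $(z-G_0)^{-1}v$ at $x$ is
\[
\sum_{y_0,\dots,y_j=x}\ \prod_{i=0}^j\frac1{z-\ell(y_i)},
\]
where the sum is over the sequences of transitions of $N$ from $v=\ket{y_0}$ to
$\ket x$. Since $\ell$ increases strictly along each sequence, the limit
$\varphi=\lim_{z\to W}(z-W)(z-G_0)^{-1}v$ exists. Its coordinates vanish where
$\ell<W$. Where $\ell=W$, they are nonempty sums of positive terms. Therefore
\[
\varphi_0=\lim_{t\to0}t^{\ell-W}\varphi
\]
exists and has support exactly $\{\ell=W\}$.

Suppose that $0\ne A\in\Vc$ and $A\varphi_0\in K'$. Since $\wt A\le R$, the
vector $A\varphi_0$ vanishes on $\Omega$, and so $A\varphi_0=0$. Write
$A=\sum_{|S|\le R}X_Sa_S$ with $a_S$ diagonal of degree at most $R$. By
Lemma~\ref{lem:subset}(1), the basis vectors $X_S\ket y$ with $|S|\le R$ and
$\ell(y)=W$ are all distinct. Hence each $a_S$ vanishes on $\{\ell=W\}$.
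Lemma~\ref{lem:subset}(2) now gives $A=C(\ell-W)$ with $\wt C\le2R<m/2$.

Lemma~\ref{lem:degree}, applied to the singletons of $[m]$, shows that
$\wt C<\wt A\le2ds$. We can then apply it to the singletons of each large class
$I_j$ and obtain $\deg_{I_j}C\le s-1$. Thus $C\in\Uc$, and
\[
\dim\{A\in\Vc:A\varphi_0\in K'\}\le\dim\Uc.
\]
By semicontinuity, the same bound holds with $(t^{\ell-W}\varphi,t^\ell K)$ in
place of $(\varphi_0,K')$ for some $t>0$. Conjugation by $t^\ell$ preserves
$\Vc$, so it holds for $(\varphi,K)$. By semicontinuity again, it holds for
$((z-G_0)^{-1}v,K)$ when $z\ne W$ is close to $W$. Take $\omega=-z$.
\end{proof}

\subsection{Passing to an open set}

\begin{proof}[Proof of Proposition~\ref{prop:resolvent}]
By Lemma~\ref{lem:triangular} and openness, we can fix $\epsilon>0$ such that
$(G_\epsilon,v)$ is $(\Vc,\dim\Uc,2V)$-separated. We first check that, for every
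$\omega$,
\begin{equation}\label{eq:additive}
\deg_I\big(C(G_\epsilon+\omega)\big)=\deg_IC+\delta\qquad(0\ne C\in\Uc).
\end{equation}
Put $j=\deg_IC\le\Lambda\rho$. Lemma~\ref{lem:degree} applies to the diagonal
part $D$ of $G_\epsilon+\omega$, with the family $\Mc$ if $\delta\ge2$ and with
all singletons of $I$ if $\delta=1$. So right multiplication by $D$ is injective
from $\Fc_j/\Fc_{j-1}$ to $\Fc_{j+\delta}/\Fc_{j+\delta-1}$. This property is
open in $\Fc_\delta$ and invariant under conjugation by $t^\ell$. Since
$t^\ell(G_\epsilon+\omega)t^{-\ell}\to D$ as $t\to0$, we obtain
\eqref{eq:additive}.

Next, let $\dim K\le V$ and apply separation to $K+\Uc v$. For the resulting
$\omega$, the space in \eqref{eq:separated} contains $\Uc(G_\epsilon+\omega)$ by
\eqref{eq:spaces}. By dimension, the two are equal. If $k\le r$ and $A\in\Fc_k$
satisfies $A(G_\epsilon+\omega)^{-1}v\in K$, it follows that
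$A=C(G_\epsilon+\omega)$ with $C\in\Uc$. By \eqref{eq:additive},
$C\in\Fc_{k-\delta}$. Hence $(G_\epsilon,v)$ is
$(\Fc_k,\dim\Fc_{k-\delta},V)$-separated for $0\le k\le r$.

The operator $G_\epsilon$ is triangular, annihilates $\ket{0^m}$, and has only
one zero diagonal entry. So it lies in $\Dc^\circ(\Gc)$. For
$G\in\Dc^\circ(\Gc)$ close to $G_\epsilon$ we can take $\psi_G$ close to
$\ket{0^m}$, and then $(G,\sigma_o^+\psi_G)$ has the same $r+1$ separation
properties. Apply them to $K=\Fc_r\psi_G$ with a common $\omega$. The left side
of \eqref{eq:resolvent} then has dimension at most $\dim\Fc_{k-\delta}$. It
contains the right side because $\Fc_{k-\delta}\sigma_o^+\subseteq\Fc_r$. This
proves equality for $0\le k\le r$. For $k<0$ both sides are zero.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:ann}}\label{sec:proof}

Set
\[
\Lambda'=2\Lambda+2,\qquad
c_d=\frac1{4\cdot10^4\,\Lambda'(1+d\Lambda')^d}.
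\]
It suffices to treat $r=\lfloor c_dn\rfloor$. We take $n$ large enough that
$r+1\le2c_dn$ and that Proposition~\ref{prop:resolvent} is available for all
$m\ge n/2$. We begin by choosing the set $I$ that defines the spaces $\Fc_k$.

\begin{lemma}\label{lem:chooseI}
There is $I\subseteq[n]$ with the following properties, where
$\delta=\max_{e\in\Gc}|e\cap I|$ and $\rho=r+1+n-|I|$. We have
$\Lambda'\rho\le10^{-4}n/2$, and $I$ contains at least $\Lambda'\rho$ pairwise
disjoint $\delta$-element edges.
\end{lemma}

\begin{proof}
Start with $I=[n]$. Take a maximal family of disjoint $\delta$-element edges
inside $I$, and stop if it has at least $\Lambda'\rho$ members. Otherwise delete
its vertices from $I$ and repeat. Each round lowers $\delta$, because $\Gc$ is
closed under subsets, and multiplies $\rho$ by at most $1+d\Lambda'$. Thus
$\Lambda'\rho\le\Lambda'(1+d\Lambda')^d(r+1)\le10^{-4}n/2$ throughout. If we
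reach $\delta=1$, the family has $|I|\ge n-\rho\ge\Lambda'\rho$ members and we
stop.
\end{proof}

\begin{prop}\label{prop:rigid}
For this choice of $I$ and $\delta$, the set $\Dc^\circ(\Gc)$ contains an
$r$-rigid element.
\end{prop}

\begin{proof}
Delete leaves of a spanning tree one at a time until $r+1$ vertices of $I$ have
been deleted. At most $\rho$ vertices are deleted in total. At each stage, the
induced hypergraph is connected, has $m\ge n/2$ vertices, and retains more than
$2\Lambda\rho$ of the edges from Lemma~\ref{lem:chooseI}. So
Proposition~\ref{prop:resolvent} and Lemma~\ref{lem:spread} apply to it for every
degree $0\le k\le r$, with $I$ restricted to the remaining vertices and with the
same $\delta$ and $\rho$.

On the smallest of these hypergraphs, every element of $\Dc^\circ$ is trivially
$(-1)$-rigid. We restore the vertices in reverse order. Let $\eta=1$ if the
vertex being restored lies in $I$, and $\eta=0$ otherwise. It suffices to show,
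for $0\le k\le r$, that a $(k-\eta)$-rigid element before this step yields a
$k$-rigid element after it.

Let $o$ be the tree neighbour of the new vertex. By Lemma~\ref{lem:spread}, the
$(k-\eta)$-rigid elements are dense. So we can choose one, $G$, for which
\eqref{eq:resolvent} holds with $k$ in place of $r$ and a suitable $\omega$. Put
$\psi=\psi_G$ and define $\widetilde G,\widetilde\psi$ by \eqref{eq:attach}, with
blocks indexed by the new qubit. That is,
\[
\widetilde G=\Id\otimes G+\omega\ketbra11\otimes\Id+\sigma^+\otimes\sigma_o^+.
\]
This operator is supported on the edges of the larger hypergraph, and its kernel
is spanned by $\widetilde\psi$.

A block operator $A=(A_{ab})_{a,b\in\{0,1\}}$ lies in $\Fc_k$ if and only if
\begin{equation}\label{eq:blocks}
A_{11}\in\Fc_k\qquad\text{and}\qquad
A_{01},\ A_{10},\ A_{00}-A_{11}\in\Fc_{k-\eta}.
\end{equation}
Suppose that also $A\widetilde\psi=0$. Then
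$A_{a1}(G+\omega)^{-1}\sigma_o^+\psi=A_{a0}\psi\in\Fc_k\psi$ for $a=0,1$. By
\eqref{eq:resolvent}, we have $A_{a1}=C_{a1}(G+\omega)$ with
$C_{01}\in\Fc_{k-\eta-\delta}$ and $C_{11}\in\Fc_{k-\delta}$. Put
\[
C=\begin{pmatrix}C_{11}&C_{01}\\0&C_{11}\end{pmatrix}\in\Fc_{k-\delta},\qquad
A'=A-C\widetilde G.
\]
The operator $A'$ lies in $\Ann_k(\widetilde\psi)$, and its second column is
zero. By \eqref{eq:blocks}, both blocks $A'_{a0}$ therefore lie in
$\Ann_{k-\eta}(\psi)$. The rigidity of $G$ gives $A'_{a0}=C'_{a0}G$ with
$C'_{a0}\in\Fc_{k-\eta-\delta}$. Hence
\[
A'=\begin{pmatrix}C'_{00}&0\\C'_{10}&0\end{pmatrix}\widetilde G
\in\Fc_{k-\delta}\widetilde G,
\]
and $\widetilde G$ is $k$-rigid.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ann}]
Elements of $\Fc_{2r}$ have weight at most $2\rho\le10^{-4}n$, so
$2\dim\Fc_{2r}<2^n$. By Proposition~\ref{prop:rigid} and Lemmas~\ref{lem:irred}
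and~\ref{lem:spread}, there is a nonempty Zariski open set of
$G\in\Dc^\circ(\Gc)$ such that
\begin{enumerate}
\item[(a)] $C\mapsto CG$ is a bijection from $\Fc_{r-\delta}$ to
$\Ann_r(\psi_G)$;
\item[(b)] $\dim(\Fc_{2r}G+G\Fc_{2r})$ takes its maximal value over all of
$\Lc(\Gc)$.
\end{enumerate}
Its complement $\Sigma$ in the irreducible hypersurface $\Dc(\Gc)$ has
codimension at least two in $\Lc(\Gc)$. Hence $\Sigma+\C\Id$ lies in the zero set
of a nonzero polynomial. This polynomial is still nonzero on the real form
$\Lc^{\mathrm{sa}}(\Gc)$. If it does not vanish at $H$, then for every eigenvalue
$E$ of $H$ the operator $H-E$ lies in $\Dc^\circ(\Gc)$ and satisfies (a) and (b).
Since $\Span(\Pc_{n,\le r})\subseteq\Fc_r$, this proves Theorem~\ref{thm:ann}.

Now take $E=H_{\min}$, with unit ground state $\psi$, and put
\[
J(\lambda)=\Fc_{2r}(H-\lambda)+(H-\lambda)\Fc_{2r}.
\]
By (b), this space has constant dimension near $\lambda=E$, so it varies
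continuously there. The functional $L_E(A)=\langle\psi,A\psi\rangle$ vanishes on
$J(E)$. We can therefore choose functionals $L_\lambda$ that vanish on
$J(\lambda)$ and tend to $L_E$ as $\lambda\to E$. For real $\lambda$, the space
$J(\lambda)$ is closed under adjoints. After taking Hermitian parts and
normalizing, we may assume that $L_\lambda$ is Hermitian and
$L_\lambda(\Id)=1$. The equalities in \eqref{eq:pseudo} then hold.

Choose a complement $\mathcal C$ of $\C\Id\oplus\Ann_r(\psi)$ in $\Fc_r$. By (a),
for $\lambda$ near $E$,
\[
\Fc_r=\C\Id\oplus\mathcal C\oplus\Fc_{r-\delta}(H-\lambda).
\]
Since $L_\lambda$ vanishes on $J(\lambda)$, the form $L_\lambda(A^\dagger A)$ on
$\Fc_r$ depends only on the component of $A$ in $\C\Id\oplus\mathcal C$. Likewise,
$L_\lambda(A^\dagger(H-\lambda)A)$ depends only on the component in $\mathcal C$.

At $\lambda=E$, the first form is $\|A\psi\|^2$, which is positive definite on
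$\C\Id\oplus\mathcal C$. The second is nonnegative and vanishes only if
$A\psi\in\C\psi$, so it is positive definite on $\mathcal C$. By continuity, both
forms are nonnegative on $\Fc_r$ for real $\lambda$ near $E$. Moreover,
$L_\lambda(A^\dagger[H,A])=L_\lambda(A^\dagger(H-\lambda)A)$ because
$A^\dagger A(H-\lambda)\in J(\lambda)$. This proves \eqref{eq:pseudo}.

Finally, $L_\lambda(H)=\lambda$. Applying $L_\lambda$ to any certificate in
\eqref{eq:sohs} gives $H_r\le\lambda$, and we may take $\lambda<H_{\min}$.
\end{proof}

\begin{remark}
For the nearest-neighbour chain, where $d=2$, and for the full space
$\Span(\Pc_{n,\le d})$, the procedure of Lemma~\ref{lem:chooseI} stops at
$I=[n]$ and $\delta=d$. The proof works for each $r\le c_dn$. In these cases the
annihilators of weight at most $r$ of a generic eigenvector are therefore exactly
$\Span(\Pc_{n,\le r-d})\,(H-E)$.
\end{remark}

\section{Conclusion and future work}

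We have shown that, for fixed locality and any connected pattern of interactions,
the SOHS hierarchy needs a level linear in $n$ to be exact for a generic
Hamiltonian. In particular, no refinement of the convergence rates of
\cite{ABRB,KLM} can give zero error at a sublinear level on an open set of such
Hamiltonians, however sparse the interactions or weak the couplings.

Several questions remain. Our constant $c_d$ is far from the upper bounds of
Theorem~\ref{thm:open}. It would be interesting to know whether exactness on an
open set first becomes possible at level $(\tau+o(1))n$, where the moment matrix
becomes as large as the Hamiltonian. We have not addressed the worst-case
threshold near $3n/4$ suggested in \cite{ABRB}. Finally, Hamiltonians with a
prescribed symmetry, such as translation invariance, form proper subspaces of
$\Lc^{\mathrm{sa}}(\Gc)$ and are not covered by Theorem~\ref{thm:main}.

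\appendix

\section{Proof of Lemma \ref{lem:subset}}\label{app:subset}

We choose the weights at random and represent the constraint $\ell=W$ by a
Fourier integral, as is usual for random subset sum problems \cite{BCP}. Given a
function $f$ that vanishes on $\{\ell=W\}$, we construct an approximate quotient
$g$. We show that $g$ is small on two consecutive high Fourier levels, and then
propagate this down to level $R$. All estimates are for sufficiently large $m$.

\paragraph{Choice of the weights.}
Put $M=\lceil2^{0.01m}\rceil$ and $q=\lfloor0.01m\rfloor$. Let $w_1,\dots,w_m$ be
independent and uniform in $[M]$, and define
\[
\Phi(\theta)=\prod_{i=1}^m\Big(1-\tfrac7{16}\sin^2(\theta w_i)\Big)^{1/2}.
\]
For $1/M\le\theta\le\pi-1/M$, we have
$\sum_{w=1}^M\cos(2\theta w)\le1/(2\sin\theta)$ and $M\sin\theta\ge\sin1>5/6$.
Therefore $\mathbb E\sin^2(\theta w_i)\ge1/5$, and
$\mathbb E\,\Phi(\theta)\le(73/80)^{m/2}\le2^{-0.066m}$. By Markov's inequality
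and Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{eq:weights}
\Phi(1/M)+\int_{1/M}^{\pi-1/M}\Phi(\theta)\,d\theta\le2^{-0.06m},\qquad
\sum_iw_i^2\ge\frac{mM^2}4.
\end{equation}
There are at most $V^2$ nonzero vectors in $\{0,\pm1\}^m$ with at most $2R$
nonzero entries. Each is orthogonal to $w$ with probability at most $1/M$, and
$V^2/M\to0$. Fix $w$ that satisfies \eqref{eq:weights} and is orthogonal to none
of them. Then the $w_i$ are distinct and property (1) holds.

Let $\Wc$ consist of the integers $W$ with $|\sum_iw_i-2W|\le M$. There are at
least $M>2V^2$ of them, and they are positive because $\sum_iw_i\ge mM/4$. Fix
$W\in\Wc$, put $z_i=2x_i-1$, and write
\[
L=2(\ell-W)=\sum_iw_iz_i+bM,\qquad|b|\le1.
\]

\paragraph{An approximate quotient.}
We use the $L^2$ norm of the uniform probability measure on the cube. The
monomials $z_S=\prod_{i\in S}z_i$ are an orthonormal basis. Let $\Nc z_S=|S|z_S$,
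and denote by $g_k$ the part of a function $g$ of degree exactly $k$.

If property (2) fails, there is a function $f$ of norm one and degree at most $R$
that vanishes on $\{L=0\}$ and is orthogonal to $Lg$ for every $g$ of degree less
than $R$. We derive a contradiction. Define
\[
F(\theta)=e^{\ii\theta L}f,\qquad g=M\int_0^{1/M}F(\theta)\,d\theta,\qquad
g'=M\int_0^{1/M}F(-\theta)\,d\theta.
\]
Then $\|g\|\le1$ and
\begin{equation}\label{eq:quotient}
\ii(L/M)g=F(1/M)-f.
\end{equation}
A computation in each coordinate gives
$\|(3/4)^\Nc e^{\ii\theta L}z_S\|\le(4/3)^{|S|}\Phi(\theta)$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:minor}
\|(3/4)^\Nc F(\theta)\|\le\sqrt V\,\Phi(\theta).
\end{equation}
Since $L$ takes even integer values and $f$ vanishes on $\{L=0\}$, the integral
of $F$ over $[-1/M,\pi-1/M]$ is zero. Together with \eqref{eq:weights} and
\eqref{eq:minor}, this yields
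\begin{equation}\label{eq:cancel}
\|(3/4)^\Nc(g+g')\|\le M\sqrt V\,2^{-0.06m}\le4^{-q}.
\end{equation}

\paragraph{Two high levels are small.}
We claim that the polynomial $p(\zeta)=\langle g',\zeta^\Nc g\rangle$ satisfies
$|p(\zeta)|\le V$ on the circle $|\zeta-1/2|=1$. It is an average of the numbers
\[
\langle f,e^{\ii\theta'L}\zeta^\Nc e^{\ii\theta L}f\rangle,\qquad
\theta,\theta'\in[0,1/M].
\]
Up to a phase, the operator here is a tensor product of $2\times2$ matrices in
the bases $(1,z_i)$, each of norm at most $3/2$. The upper left entry of the
$i$th matrix is $A-\zeta B$, where
\[
A=\cos\alpha\cos\beta,\qquad B=\sin\alpha\sin\beta,\qquad
\alpha=\theta w_i\in[0,1],\qquad\beta=\theta'w_i\in[0,1].
\]
Since $\tan^21<4$, we have $0\le B\le4A$. Hence
\[
|A-\zeta B|\le|A-B/2|+B\le A+B=\cos(\alpha-\beta)\le1.
\]
So the matrix entry between $z_S$ and $z_{S'}$ has modulus at most
$(3/2)^{|S|+|S'|}$. By Cauchy--Schwarz,
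$|p(\zeta)|\le\sum_{|S|\le R}(9/4)^{|S|}\le V$, as claimed.

The $q$th Taylor coefficient of $\zeta^k$ at $1/2$ is
$\mu(k)=\binom kq2^{q-k}$. Cauchy's estimate therefore gives
$|\langle g',\mu(\Nc)g\rangle|\le V$. By the binomial theorem,
$0\le\mu(k)\le4^q(3/4)^k$, so \eqref{eq:cancel} gives
$|\langle g+g',\mu(\Nc)g\rangle|\le1$. Thus $\sum_k\mu(k)\|g_k\|^2\le V+1$. Since
$\mu(2q-1)=\mu(2q)\ge2^q/(2q+1)$, we obtain
\begin{equation}\label{eq:high}
\|g_{2q-1}\|,\ \|g_{2q}\|\le2^{-0.003m}.
\end{equation}

\paragraph{Propagation to level $R$.}
Multiplication by $L/M$ is the operator $U+U^\dagger+b$, where
$Uz_S=\sum_{i\notin S}(w_i/M)z_{S\cup\{i\}}$ and $\|U\|\le m$. The commutator
$[U^\dagger,U]$ is diagonal. For $|S|\le2q$, its entry at $z_S$ is
\[
\sum_i(w_i/M)^2-2\sum_{i\in S}(w_i/M)^2\ge m/4-4q\ge m/5.
\]
Thus $u_k=\|Ug_k\|$ satisfies
\begin{equation}\label{eq:commutator}
u_k^2\ge\|U^\dagger g_k\|^2+\frac m5\|g_k\|^2\qquad(k\le2q).
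\end{equation}
By \eqref{eq:weights} and \eqref{eq:minor}, the part of $F(1/M)$ of degree at
most $2q$ has norm at most $(4/3)^{2q}\sqrt V\,2^{-0.06m}\le2^{-0.05m}$. For
$R<k<2q$, the degree $k$ part of \eqref{eq:quotient} now gives
$\|Ug_{k-1}+U^\dagger g_{k+1}+bg_k\|\le2^{-0.05m}$. By \eqref{eq:commutator},
\[
u_{k-1}\le u_{k+1}+\sqrt{5/m}\;u_k+2^{-0.05m}.
\]
Iterating downwards from \eqref{eq:high}, we find
\[
\max(u_R,u_{R+1})\le\big(1+\sqrt{5/m}\big)^{2q}
\big(m\,2^{-0.003m}+2q\,2^{-0.05m}\big)\le2^{-0.002m}.
\]
Let $g_{<R}=\sum_{k<R}g_k$. The part of $(L/M)g$ of degree at most $R$ is
\[
(L/M)g_{<R}+U^\dagger g_R+bg_R+U^\dagger g_{R+1}.
\]
Using \eqref{eq:quotient} and \eqref{eq:commutator} once more, we conclude that
\[
\|f+\ii(L/M)g_{<R}\|\le2^{-0.05m}+3\cdot2^{-0.002m}<1.
\]
This is impossible, since $f$ has norm one and is orthogonal to $Lg_{<R}$.\qed

\section{Proof of Theorem \ref{thm:open}}\label{app:open}

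In this appendix $I=[n]$, so $\Fc_s=\Span(\Pc_{n,\le s})$. We say that a state
$\varphi$ has \emph{covering radius} at most $s$ if $\Fc_s\varphi$ is the whole
Hilbert space. The second step of the following proof is a linearized form of the
flatness argument of Curto and Fialkow \cite{CF}.

\begin{lemma}\label{lem:stable}
Partition $[n]$ into blocks of at most $k$ qubits. Let $h_j$ be a Hamiltonian on
block $j$ with a unique ground state $\varphi_j$, of covering radius at most
$s_j$. Put $r=\sum_js_j+2k$. Then level $r$ is exact for all Hermitian
$H\in\Fc_{2r}$ sufficiently close to $H^0=\sum_jh_j$.
\end{lemma}

\begin{proof}
We may assume that each $h_j$ has ground state energy zero. Put
$\varphi=\bigotimes_j\varphi_j$ and $\Ac=\Ann_r(\varphi)$. The state $\varphi$
has covering radius at most $r-2k$.

\emph{Step 1: $H^0$ has a positive definite Gram matrix on $\Ac$.} On each block,
choose a basis of the operators that is adapted both to the weight filtration and
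to the annihilator of $\varphi_j$. The tensor products of total weight at most
$r$ form a basis of $\Fc_r$. Those with no annihilating factor map $\varphi$ to
linearly independent vectors. Hence $\Ac$ is spanned by finitely many operators
$PA$, where $A$ acts on one block $j$ and annihilates $\varphi_j$, $P$ is a Pauli
string on the other blocks, and $\wt P+\wt A\le r$.

We have $(PA)^\dagger(PA)=A^\dagger A$. For small $\epsilon>0$, subtracting from
$h_j$ all the terms $\epsilon A^\dagger A$ attached to block $j$ leaves a
positive semidefinite operator whose square root lies in $\Ac$. So $H^0$ is a sum
of Hermitian squares of a spanning family of $\Ac$, as required.

\emph{Step 2: the products $B^\dagger A$ with $A,B\in\Ac$ span the space}
\[
\Xc(\varphi)=\{X\in\Fc_{2r}:X\varphi=X^\dagger\varphi=0\}.
\]
They lie in this space. Let $L$ be a linear functional on $\Fc_{2r}$ that
vanishes on them. There is a unique linear map $\xi$ from $\Ac$ to the Hilbert
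space such that $L(B^\dagger A)=\langle B\varphi,\xi(A)\rangle$ for all
$B\in\Fc_r$. Testing against $B\in\Fc_{r-k}$ shows that $\xi(PA)=P\xi(A)$
whenever $\wt P\le k$ and $A,PA\in\Ac$.

Let $Q_j=\Id-\ketbra{\varphi_j}{\varphi_j}$ and $\beta_j=\xi(Q_j)$. Then
$Q_j\beta_j=\beta_j$ and $Q_i\beta_j=Q_j\beta_i$. Decomposing into joint
eigenspaces of the $Q_j$, we find a vector $\beta$ with $\beta_j=Q_j\beta$ for
all $j$. If $A$ acts on block $j$ and annihilates $\varphi_j$, then $A=AQ_j$, so
$\xi(A)=A\beta$. Multiplying by one-qubit Pauli operators one at a time extends
this identity to the spanning family of Step 1, and hence to $\Ac$.

The same argument for $X\mapsto\overline{L(X^\dagger)}$ gives a vector $\alpha$
such that
\[
L'(X)=L(X)-\langle\varphi,X\beta\rangle-\langle\alpha,X\varphi\rangle
\]
vanishes on $B^\dagger A$ and $A^\dagger B$ for $A\in\Ac$ and $B\in\Fc_r$. So
there is an operator $T$ with $L'(B^\dagger A)=\langle B\varphi,TA\varphi\rangle$
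for all $A,B\in\Fc_r$. For a one-qubit operator $P$ and $A,B\in\Fc_{r-1}$, the
identity $B^\dagger(PA)=(P^\dagger B)^\dagger A$ shows that $TP=PT$. Thus $T$ is
scalar, and $L'$ is a multiple of $X\mapsto\langle\varphi,X\varphi\rangle$. It
follows that $L$ vanishes on $\Xc(\varphi)$.

\emph{Step 3: perturbation.} If $H$ is close to $H^0$, its ground state $\psi$
can be taken close to $\varphi$. The map $A\mapsto A\psi$ on $\Fc_r$ remains
surjective, so $\Ann_r(\psi)$ has a basis $A_a(\psi)$ depending continuously on
$\psi$. The linear map $\Gamma_\psi(Q)=\sum_{a,b}Q_{ab}A_a(\psi)^\dagger
A_b(\psi)$ takes values in $\Xc(\psi)$. By Step 2 and semicontinuity,
\[
\operatorname{rank}\Gamma_\psi\ge\operatorname{rank}\Gamma_\varphi
=\dim\Xc(\varphi)\ge\dim\Xc(\psi).
\]
So $\Gamma_\psi$ is onto $\Xc(\psi)$ and has locally constant rank. In
particular, its pseudoinverse is continuous. The operator
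$H-H_{\min}\in\Xc(\psi)$ is close to $H^0$. It therefore has a preimage close to
the positive definite Gram matrix of Step 1. The Hermitian part of this preimage
is a positive definite Gram matrix for $H-H_{\min}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
For the first claim, consider $h=-Z_1Z_2-Z_2Z_3-\epsilon(X_1+X_2+X_3)$ with
$\epsilon>0$. By the Perron--Frobenius theorem, its ground state is unique and
invariant under $X_1X_2X_3$. As $\epsilon\to0$, it therefore tends to
$(\ket{000}+\ket{111})/\sqrt2$. The operators $x_1$, $\Id-x_1$ and $\sigma_i^\pm$
map this limit to multiples of all eight basis vectors. So for small $\epsilon$
the ground state has covering radius at most $1$. Place $h$ on
$\lfloor n/3\rfloor$ disjoint consecutive triples and $Z$ on the at most two
remaining qubits, and apply Lemma~\ref{lem:stable} with $k=3$.

For the second claim, fix $\tau<t'<t''<\min(t,3/4)$. For large $k$, the set $B$
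of pairs $(a,b)\in\mathbb F_2^k\times\mathbb F_2^k$ with $\wt(X_aZ_b)\le t'k$ has
at least $2^k$ elements. Here we identify vectors with their supports. Let $S$ be
a uniformly random symmetric $k\times k$ matrix with entries in $\{0,1\}$. Two
distinct pairs have the same value of $b+Sa\in\mathbb F_2^k$ with probability at
most $2^{-k}$. So for some $S$, at most
$|B|+2^{-k}|B|^2\le2^{1-k}|B|^2$ ordered pairs of elements of $B$ have equal
values. By Cauchy--Schwarz, $b+Sa$ then takes at least $2^{k-1}$ values on $B$.
Choosing translates at random and using the union bound, we find $k+1$ translates
of this set of values, by vectors $y_0,\dots,y_k$, that cover $\mathbb F_2^k$.

Let $\chi=\sum_u\ii^{u^\top Su}\ket u$, with the exponent computed in the
integers. The vectors $Z_y\chi$ form an orthogonal basis, and $X_aZ_b\chi$ is
proportional to $Z_{b+Sa}\chi$. Hence the state
\[
\varphi\propto\sum_{j=0}^k\ket j\otimes Z_{y_j}\chi
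\]
on $d=k+\lceil\log_2(k+1)\rceil$ qubits has covering radius at most
$t'k+\lceil\log_2(k+1)\rceil$. This is at most $t''d$ when $k$ is large. Place
$\Id-\ketbra\varphi\varphi$ on $\lfloor n/d\rfloor$ disjoint blocks and $Z$ on
the remaining qubits. Lemma~\ref{lem:stable} gives exactness on a neighbourhood
at a level at most $t''n+3d$, which is at most $\lfloor tn\rfloor$ for large $n$.
\end{proof}

\end{document}
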